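# Cost-Sharing in Bayesian Knowledge Bases Without Solving the Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost-sharing heuristic guides the search for least-cost inferences in Bayesian knowledge bases (BKBs). Shimony, Domshlak and Santos proved that, even when the graph has cycles, every solution of the cost-sharing equations is admissible, and they found a solution by linear programming. We prove admissibility for values that lie above every solution and are much cheaper to compute. For cyclic AND/OR graphs of size $m$ with polynomially bounded weights, an admissible estimate at least as large as the cost-sharing estimate can be found for any search state in $m^{1+o(1)}$ time. A single table serving all states takes the same time, at an arbitrarily small constant relative loss. For general BKBs the time has one further term, which depends on how mutual exclusion occurs inside cycles. An admissible table with no loss can always be found in $O(nm)$ operations, where $n$ is the number of I-nodes.

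## 1 INTRODUCTION

Weighted AND/OR graphs are a standard model for abductive reasoning. Bayesian knowledge bases extend them with causal cycles and with groups of mutually exclusive nodes. A most probable explanation in such a model is an acyclic proof of least weight. Finding one is NP-hard, and best-first search needs a lower bound that is both informative and cheap.

For acyclic graphs, Charniak and Husain [5] introduced cost-sharing: each node divides its cost among its children, and one linear-time pass gives an admissible heuristic. Shimony, Domshlak and Santos [17] extended the method to cyclic BKBs. Their main theorem says that any solution of the resulting equations is admissible, and their second theorem obtains a solution from a linear program. The price of cycles is therefore a general linear program in place of a single pass.

With $n$ I-nodes, $|S|$ rules and total size $m$, modern solvers handle this program to high accuracy in time $\tilde O(|S|n+n^{2.5})$ [4], in time $\tilde O(\sqrt n(m+n^2))$ [14], or in about matrix multiplication time [7]. All of these bounds are at least quadratic in $n$. Label-setting methods [9, 13] are faster, but require a node to cost at least as much as the parents it is derived from, and sharing violates this. Other admissible bounds, such as the linear relaxation of [16] and landmark cuts [10], need a linear program or repeated passes over the graph. We make no claim to dominate those bounds.

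We show that the equations need not be solved. Start from large values and apply the equations as updates. The values then stay above every solution, and the question is when they become admissible. Convergence can take quadratic time in any update order. Admissibility comes far sooner if the order is chosen from the current values. For AND/OR graphs, polylogarithmically many sweeps suffice. The reason is that an acyclic inference must leave some edge of every cycle it touches unused. The shares sent along unused edges are slack in the admissibility proof, and in a suitable order this slack pays for the updates that have not yet propagated.

Section 2 defines the model, and Section 3 reviews cost-sharing. Section 4 states the result and proves the new admissibility theorem. Section 5 constructs the orders. Section 6 gives the running time and some refinements, and Section 7 compares the two heuristics on an example.

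## 2 BAYESIAN KNOWLEDGE BASES

### 2.1 RULES AND INFERENCES

A BKB has a set $I$ of $n$ *I-nodes*, partitioned into *cells* of mutually exclusive nodes, and a set $S$ of S-nodes, which we call *rules*. A rule $s$ has a head in $I$, a set $\mathrm{tail}(s)\subseteq I$, and a positive weight $w(s)$. We scale the weights to lie in $[1,W]$. Some I-nodes are marked as evidence. Let $m$ be the total number of nodes and edges, including one dummy edge for each evidence node, and let

$$\lambda=\lceil\log_2(16m^4W)\rceil .$$

**Definition 1** *An inference $r$ consists of a set of I-nodes, at most one from each cell, and of one rule $s_v$ with head $v$ for each $v\in r$. Each $\mathrm{tail}(s_v)$ must lie in $r$, and the relation $u\in\mathrm{tail}(s_v)$ must be acyclic. The weight of $r$ is $\omega(r)=\sum_{v\in r}w(s_v)$.*

This agrees with [17], where two rules with the same head are mutually exclusive and so never occur together. We use no other axiom of BKBs. When all cells are singletons, the model is an arbitrary cyclic *AND/OR graph*. A rule whose head lies in its own tail occurs in no inference, and we discard it.

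### 2.2 LINKS AND FRONTIERS

**Definition 2** *A link from an I-node $u$ is a pair $(u,\sigma)$, where $\sigma$ is a cell containing the head of some rule with $u$ in its tail. All such heads in $\sigma$ are the targets of the link. An inference uses the link if $u\in\mathrm{tail}(s_v)$ for its node $v\in\sigma$. An evidence node $u$ also has a link $(u,*)$, which has no targets and is never used.*

A *frontier* is any set $X$ of links. An inference *completes* $X$ if it contains the source of every link of $X$ and uses none of these links. Let $h^*(X)$ be the least weight of such an inference, or $\infty$ if there is none.

A state of the search in [17] determines a frontier, namely the links from unexpanded nodes to expanded nodes or to the evidence. The part of a solution that remains to be found completes this frontier. We therefore call a table of link values $h(\ell)\ge0$ *admissible* if $h(X)=\sum_{\ell\in X}h(\ell)$ is at most $h^*(X)$ for every $X$.

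Draw an arc from each tail node of each rule to its head. By a *component* we mean a strongly connected component of this graph on $I$.

**Definition 3** *A link is cyclic if it has a target in the component of its source. A cyclic link is simple if it has exactly one target, and forked otherwise.*

Throughout, $q$ is an upper bound on the number of forked links along any directed path of an inference within one component. A valid choice is found in linear time: count the cells entered by forked links from each component, and take the largest count. For AND/OR graphs $q=0$, however many cycles there are. Mutual exclusion among the targets of non-cyclic links does not contribute to $q$.

## 3 COST-SHARING BY LINEAR PROGRAMMING

Each I-node $u$ has an integer divisor $k(u)\in[1,m]$ that is at least the number of links from $u$. This includes the choice in [17], which counts the mutually consistent I-nodes that $u$ supports. After edge and rule variables are eliminated, the cost-sharing equations read

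$$c(v)=\min_{s:\ \mathrm{head}(s)=v}\Big(w(s)+\sum_{u\in\mathrm{tail}(s)}\frac{c(u)}{k(u)}\Big). \tag{1}$$

Call $c\ge0$ a *subsolution* if it satisfies (1) with $\le$ in place of equality. Every cost-sharing solution of [17] is a subsolution. A link from $u$ has value $c(u)/k(u)$, and $c(X)$ is the sum of these values over $X$.

**Lemma 1** ([5, 17]) *Every subsolution $c$ is admissible. Moreover, $c(v)\le nW$ whenever $v$ occurs in some inference.*

Proof: Let $a_r(u)\le k(u)$ be the number of links from $u$ that $r$ uses. For any vector $d$, define

$$\mathrm{out}_d(r)=\sum_{u\in r}\Big(1-\frac{a_r(u)}{k(u)}\Big)d(u)=\sum_{v\in r}\Big(d(v)-\sum_{u\in\mathrm{tail}(s_v)}\frac{d(u)}{k(u)}\Big). \tag{2}$$

By the first expression, $\mathrm{out}_c(r)$ is at least the total value of the unused links from nodes of $r$. By the second, it is at most $\omega(r)$. This proves admissibility. For the last claim, restrict an inference containing $v$ to $v$ and its ancestors. Then $a_r(v)=0$, so $c(v)\le\omega(r)\le nW$. $\square$

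## 4 COST-SHARING BY SWEEPS

We count an arithmetic operation on costs as one step. We also assume that every I-node occurs in some inference. Section 6 treats finite precision, and removes the assumption for AND/OR graphs and for part (c) below.

**Theorem 1** *The following can be computed, where the inequalities hold for every subsolution $c$.*

*(a) For any given frontier $X$, a number $h(X)$ with*
$$c(X)\le h(X)\le h^*(X),$$
*in time $(m^{1+o(1)}+qm)\lambda^{O(1)}$.*

*(b) For any $\varepsilon\in(0,1]$, an admissible table with $h\ge(1-\varepsilon)c$ on simple links and $h\ge c$ on all other links, in time $(m^{1+o(1)}+m/\varepsilon+qm)\lambda^{O(1)}$.*

*(c) An admissible table with $h\ge c$ on every link, deterministically, in time $O(nm)$.*

*The algorithms for (a) and (b) are randomized. Their lower bounds on $h$ always hold, and their upper bounds hold with probability at least $1-1/m$. In (b) this is a single event covering all frontiers.*

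Part (c) is a Bellman–Ford argument, similar to the finite termination of value iteration under an acyclic optimal policy [1]. The main content is in (a) and (b), which rest on the following notion.

**Definition 4** *Let $H=(V,E)$ be a directed graph without loops and with positive capacities $g$. A piece of $H$ is an acyclic subgraph $(U,F)$, not necessarily induced. Its leak is*
$$\mathrm{leak}(U,F)=g\big(\{(u,v)\in E:u\in U\}\setminus F\big).$$
*Given a linear order of $V$, an arc $(u,v)$ is backward if $v$ precedes $u$. The order is $\gamma$-good if, for every piece, the backward arcs in $F$ have total capacity at most $\gamma\cdot\mathrm{leak}(U,F)$.*

The algorithm has parameters $\varepsilon\in(0,1]$, $\gamma\ge1$ and $q$, and a set $Z$ of simple links, called *tracked* links. For a component $C$, let $H_C$ be the graph on $C$ with one arc from the source to the target of each tracked link from $C$. Let $K=\lceil2\gamma/\varepsilon\rceil$.

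1. Set $d(v)=nW$ for every I-node $v$.
2. Take the components in topological order, parents first. For each component $C$, run $\lambda$ *phases*, each as follows.

   (a) Give each arc $(u,v)$ of $H_C$ the capacity $d(u)/k(u)$, and find a $\gamma$-good order.

   (b) Sweep through $C$ in this order $K+q$ times. At each node $v$, set
   $$d(v)\leftarrow\min\Big\{d(v),\ \min_{s:\ \mathrm{head}(s)=v}\Big(w(s)+\sum_{u\in\mathrm{tail}(s)}\frac{d(u)}{k(u)}\Big)\Big\}.$$
3. For a link $\ell$ from $u$, output $h(\ell)=(1-\varepsilon)d(u)/k(u)$ if $\ell$ is tracked, and $h(\ell)=d(u)/k(u)$ otherwise.

Updating in place and treating one component at a time are standard [1, 8, 17]. The new points are the choice of order and the proof that one may stop this early.

The values never increase, and they stay in $[1,nW]$. They also stay above every subsolution $c$. Indeed, $d\ge c$ holds initially by Lemma 1, and an update preserves it because the right side of (1) is monotone.

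Call an inference *shallow* if each of its directed paths within one component uses at most $q$ untracked links.

**Theorem 2** *Suppose that all the orders used are $\gamma$-good. Then for every shallow inference $r$, the sum of $h(\ell)$ over the unused links from nodes of $r$ is at most $\omega(r)$.*

Proof: Fix $r$ and a component $C$, and let $U$ be the set of nodes of $r$ in $C$. Write $u\to v$ if $u,v\in U$ and $u\in\mathrm{tail}(s_v)$. Let $F$ consist of those arcs $u\to v$ whose links are tracked. Then $(U,F)$ is a piece of $H_C$.

Let $L(d)$ be the leak of this piece under the capacities $d(u)/k(u)$. A tracked link has only one target, so a tracked link from $U$ is used exactly when its arc is in $F$. Hence $L(d)$ is the sum of $d(u)/k(u)$ over the unused tracked links from $U$. Define also

$$\Psi(d)=\sum_{v\in U}\Big(d(v)-\sum_{u\to v}\frac{d(u)}{k(u)}\Big),\qquad b=\sum_{v\in U}\Big(w(s_v)+\sum_{u\in\mathrm{tail}(s_v)\setminus C}\frac{d(u)}{k(u)}\Big).$$

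The number $b$ involves only earlier components, so it is fixed once work on $C$ begins. There are at most $k(u)$ links from $u$. Therefore both $\Psi$ and $\Psi-\varepsilon L$ are linear functions of $d$ with non-negative coefficients.

*One phase.* Let $d_t$ denote the values after $t$ sweeps of a phase. We claim that

$$\Psi(d_{K+q})\le b+\frac{\gamma}{K}L(d_0). \tag{3}$$

For $v\in U$, let $j(v)\le q$ be the largest number of untracked arcs on a path of $(U,\to)$ ending at $v$. If $u\to v$ then $j(u)\le j(v)$, with strict inequality when the arc is untracked. We look at each node with its own delay, putting

$$\hat d_t(v)=d_{t+j(v)}(v)\qquad(0\le t\le K).$$

Let $1\le t\le K$, and consider the update of $v$ in sweep $t+j(v)$. Let $u\to v$. If $u$ precedes $v$ in the order, or if $j(u)<j(v)$, then $u$ has already been updated in sweep $t+j(u)$. Its current value is then at most $\hat d_t(u)$. Otherwise $(u,v)$ is a backward arc of $F$ with $j(u)=j(v)$, and the current value of $u$ is $\hat d_{t-1}(u)$.

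Bound the update of $v$ by the rule $s_v$ and sum over $v\in U$. Since $\hat d_{t-1}\ge\hat d_t$, this gives

$$\Psi(\hat d_t)\le b+\sum_{\substack{(u,v)\in F\\ \text{backward}}}\frac{\hat d_{t-1}(u)-\hat d_t(u)}{k(u)} .$$

The left side is at least $\Psi(d_{K+q})$. When we sum over $t=1,\dots,K$, the last term telescopes. As $\hat d_0\le d_0$, its total is at most the capacity of the backward arcs of $F$ at the start of the phase. This is at most $\gamma L(d_0)$, which proves (3).

*Some phase succeeds.* There is a phase in which $L(d_{K+q})\ge L(d_0)/2$. This is clear if there are no unused tracked links from $U$, since then $L=0$. Otherwise $1/m\le L\le n^2W$ at all times, and $2^\lambda>mn^2W$, so $L$ cannot be halved in all $\lambda$ phases.

At the end of such a phase, (3) and $\gamma/K\le\varepsilon/2$ give

$$\Psi(d)-\varepsilon L(d)\le b. \tag{4}$$

The left side has non-negative coefficients and $d$ never increases. So (4) holds for the final values as well. The successful phase may depend on $r$, but the algorithm does not need to identify it.

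*All components.* At the final values, the sum of $\Psi(d)-b$ over the components equals $\mathrm{out}_d(r)-\omega(r)$, by (2). Summing (4) thus yields

$$\mathrm{out}_d(r)-\varepsilon\sum_C L(d)\le\omega(r).$$

By the first expression in (2), the left side is at least the sum of $h(\ell)$ over the unused links from nodes of $r$. $\square$

## 5 FINDING A GOOD ORDER

In this section $H=(V,E)$ has integer capacities, each at least $|V|$, whose sum is at most $2^\lambda$. Here $\lambda\ge4$ and $|V|\le2^\lambda$. We write $g(B,B')$ for the capacity of the arcs from $B$ to $B'$.

We use two known algorithms. First, an exact maximum flow and a minimum cut in a network with $e$ arcs and integer capacities at most $2^{O(\lambda)}$ can be found deterministically in time $e^{1+o(1)}\lambda^{O(1)}$ [3]. Second, dynamic trees [18] decompose a flow into cycles and at most $e$ paths, and list the first arc, last arc and amount of each path, in time $O(e\log e)$.

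**Theorem 3** *An order that is $O(\lambda^6)$-good with probability at least $1-2^{-8\lambda}$ can be found in time $(|V|+|E|)^{1+o(1)}\lambda^{O(1)}$.*

The closest earlier tool is the directed expander hierarchy [2, 11], from which good orders can also be extracted. We give a direct proof that needs only the two algorithms above. It uses the cut-matching game of Khandekar, Rao and Vazirani [12], in the directed form of Louis [15], with matchings completed by fake edges as in [6].

Call $A\subseteq V$ *$\theta$-certified* if every piece satisfies $\theta|U\cap A|\le\mathrm{leak}(U,F)$. Set

$$T=160\lambda^2,\qquad\beta=\frac1{32T\lambda}.$$

**Lemma 2** *Let $H$ be strongly connected, let $\theta\le2^\lambda$ be a positive integer, and let $A$ be $\theta$-certified, with $N=|A|\ge2$. With at most $2T$ maximum flows and $|E|\lambda^{O(1)}$ further time, one can find one of the following.*

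*(i) A set $B$ with $|B|,|V\setminus B|>\beta N$ such that, for every piece, the arcs of $F$ from $B$ to $V\setminus B$ have capacity at most $(32T+1)\,\mathrm{leak}(U,F)$.*

*(ii) A set $A'\subseteq A$ with $|A'|\ge(1-\frac1{4\lambda})N$.*

*The probability of returning a set $A'$ that is not $2\theta$-certified is at most $2^{-10\lambda}$.*

Proof: Let $\tau=32T\theta$. We play $T$ rounds, and implicitly maintain a doubly stochastic $A\times A$ matrix with rows $x_v$. Initially it is the identity.

*A round.* Draw $z\in\{-1,1\}^A$ uniformly and compute $p_v=\langle x_v,z\rangle$. Sort $A$ by these values. Let $P$ be the first $\lfloor N/2\rfloor$ nodes and $Q$ the last $\lfloor N/2\rfloor$. Join a source to each node of $P$, and each node of $Q$ to a sink, by arcs of capacity $\tau$, and find a maximum flow. Do the same with $P$ and $Q$ exchanged.

Suppose one of the flows, say the first, has value less than $\tau(\lfloor N/2\rfloor-\beta N)$. Then we stop and return the source side $B\subseteq V$ of a minimum cut. Its value is

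$$\tau|P\setminus B|+g(B,V\setminus B)+\tau|Q\cap B|,$$

so both $|P\cap B|$ and $|Q\setminus B|$ exceed $\beta N$. For any piece $(U,F)$, the cut $B\cup U$ has at least this value. Cancelling common terms gives

$$g(B,U\setminus B)\le\tau|U\cap A|+g(U,V\setminus U)\le(32T+1)\,\mathrm{leak}(U,F).$$

Every arc of $F$ leaving $B$ ends in $U\setminus B$, so (i) holds.

Otherwise, decompose both flows into paths. Let $R_{vu}$ be the amount sent from $v$ to $u$, divided by $\tau$. We call these entries *real*. Greedily add *fake* amounts to the blocks $P\times Q$ and $Q\times P$ until all their row and column sums are 1. The fake amounts total at most $2\beta N$ and occupy $O(N)$ positions. If $N$ is odd, give the middle node a real entry $R_{vv}=1$. Now $R$ is doubly stochastic and has $O(|E|)$ non-zero entries. The round ends with the simultaneous update

$$x_v\leftarrow\tfrac12\Big(x_v+\sum_uR_{vu}x_u\Big).$$

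The numbers $p_v$ are computed by applying the stored sparse matrices to $z$.

*Mixing.* Let $\bar x$ be the uniform distribution on $A$, and let $\Phi=\sum_v\|x_v-\bar x\|_2^2$. Set $\Phi=0$ if we have stopped. By convexity and the parallelogram identity, a completed round lowers $\Phi$ by at least $\Delta/4$, where $\Delta=\sum_{v,u}R_{vu}\|x_v-x_u\|_2^2$. In a round that stops, define $\Delta$ using any doubly stochastic $R$ with the same block pattern. The same bound on the decrease then holds.

Let $\mu$ be a median of the $p_v$. Whenever $R_{vu}>0$, the values $p_v$ and $p_u$ lie weakly on opposite sides of $\mu$. The mean of the $p_v$ is $\langle\bar x,z\rangle$. Hence

$$\sum_{v,u}R_{vu}(p_v-p_u)^2\ge2\sum_v(p_v-\mu)^2\ge2\sum_v\langle x_v-\bar x,z\rangle^2,$$

and the last expression has expectation $2\Phi$ over $z$.

For a fixed vector $y$, Hoeffding's inequality gives $\Pr[\langle y,z\rangle^2>t\|y\|_2^2]\le2e^{-t/2}$. Thus the positive part of $\langle y,z\rangle^2-4\lambda\|y\|_2^2$ has expectation at most $4e^{-2\lambda}\|y\|_2^2$. Apply this to all $y=x_v-x_u$. Using $R_{vu}\le1$ and $\sum_{v,u}\|x_v-x_u\|_2^2=2N\Phi$, we obtain

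$$2\Phi\le4\lambda\,\mathbb E\Delta+8Ne^{-2\lambda}\Phi\le4\lambda\,\mathbb E\Delta+\Phi .$$

So each round multiplies the expectation of $\Phi$ by at most $1-1/(16\lambda)$. Initially $\Phi<N$. By Markov's inequality, the final $\Phi$ is at most $1/(64N)$ except with probability $64N^2e^{-10\lambda}\le2^{-10\lambda}$. Assume from now on that all rounds were completed and that this bound holds. Then $\|x_v-\bar x\|_1\le1/8$ for every $v$.

*The set $A'$.* The row $x_v$ is the final distribution of a walk from $v$ that takes the rounds in reverse order. In each round the walk stays put with probability $1/2$, and otherwise moves according to $R$. Start one walk at each node of $A$. At every time the expected number of walks at each node is 1, so the expected total number of fake moves is at most $T\beta N$.

Let $A'$ be the set of nodes whose walk makes a fake move with probability at most $1/8$. These probabilities take $T$ sparse matrix-vector products to compute. Whether or not the walks mix,

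$$|A\setminus A'|\le8T\beta N=\frac N{4\lambda}.$$

Now take any piece $(U,F)$. Let $Y$ be a final segment of a topological order of the piece that contains exactly $\min(|U\cap A|,\lfloor N/2\rfloor)$ nodes of $A$. No arc of $F$ leaves $Y$, so $g(Y,V\setminus Y)\le\mathrm{leak}(U,F)$. Also $|Y\cap A'|\ge|U\cap A'|/4$. Indeed, either $Y$ contains $U\cap A$, or $|Y\cap A'|\ge N/3-N/16\ge N/4$.

A walk from $Y\cap A'$ ends outside $Y$ with probability at least $3/8$. It therefore leaves $Y$ by a real move with probability at least $1/4$. On the other hand, each of the $2T$ flows carries at most $g(Y,V\setminus Y)$ on paths that start in $Y$ and end outside it. So the expected number of real moves leaving $Y$ is at most $T\,g(Y,V\setminus Y)/\tau$. Together,

$$\frac{|U\cap A'|}{16}\le\frac T\tau\,\mathrm{leak}(U,F)=\frac{\mathrm{leak}(U,F)}{32\theta}.$$

Thus $A'$ is $2\theta$-certified. $\square$

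Proof of Theorem 3: Suppose first that $H$ is strongly connected and has at least two nodes. The last node in a topological order of a non-empty piece has an outgoing arc. This arc is not in $F$ and has capacity at least $|V|$. Hence $V$ is 1-certified.

Apply Lemma 2 with $\theta=1,2,4,\dots,2^\lambda$, starting from $A=V$ and replacing $A$ by $A'$ each time, until outcome (i) occurs. At each call $|A|\ge(1-\frac1{4\lambda})^\lambda|V|\ge3|V|/4$, and in particular $|A|\ge2$. No non-empty set is $2^{\lambda+1}$-certified, since a one-node piece has leak at most $2^\lambda$. So, unless some call errs, we obtain a set $B$ as in (i), with both sides larger than $\beta|V|/2$. If we obtain none, we abort with an arbitrary order.

For a general graph, list the strongly connected components in topological order. In each one with at least two nodes, find $B$ as above, place $B$ after its complement, and order the two induced subgraphs recursively. The recursion has depth $O(\lambda/\beta)=O(\lambda^4)$.

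Every backward arc goes from $B$ to its complement in one of the subgraphs that were cut. Fix a piece of $H$. Its restriction to such a subgraph is a piece there, and the leak of the restriction counts only original leak arcs with both ends in that subgraph. The subgraphs at one depth are disjoint. Each depth therefore contributes at most $(32T+1)\,\mathrm{leak}(U,F)$ to the backward capacity in $F$, and the order is $O(\lambda^6)$-good.

There are at most $|V|(\lambda+1)\le2^{2\lambda}$ calls to Lemma 2, which gives the error bound. Each depth makes $O(\lambda T)$ flow computations on each of a family of disjoint subgraphs, which gives the time bound. $\square$

## 6 IMPLEMENTATION DETAILS

We can now assemble the algorithm.

Proof of Theorem 1: The capacities in step 2(a) are at least $1/m$ and sum to at most $n^2W$. Multiply them by $m^2$ and round each up to a power of two. The resulting integers satisfy the conditions of Section 5, and the rounding changes the quality of an order by a factor of at most 2. So we may take $\gamma=O(\lambda^6)$.

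At most $n\lambda\le2^{2\lambda}$ orders are computed. All of them are good except with probability $2^{-6\lambda}\le1/m$. They take time $m^{1+o(1)}\lambda^{O(1)}$ in total, and the sweeps take time $O(\lambda(K+q)m)$. In all three parts, the lower bounds on $h$ follow from $d\ge c$.

For (b), track all simple links. Every inference is then shallow, and Theorem 2 gives admissibility.

For (a), track the simple links that are not in $X$, and take $\varepsilon=1$. No link of $X$ is reduced in step 3, so $h(X)\ge c(X)$. An inference that completes $X$ uses no link of $X$. The only untracked links it uses within a component are thus forked, so it is shallow. Theorem 2 gives $h(X)\le h^*(X)$.

For (c), track nothing, replace $q$ by $n-1$, and run one phase per component with $K=1$ in any order. Every inference is shallow and $L=0$, so (3) gives (4) directly. This takes $n$ sweeps of each component. $\square$

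Three refinements are worth recording.

First, exact arithmetic is not needed for admissibility. Round every operation in an update downward, in floating point. The values stay at least 1 and never increase, and each update is still bounded by each rule. These are the only facts about updates used in Theorem 2. As for the lower bound, if $d\ge\rho c$ with $\rho\le1$, then an exact update preserves this inequality. Each rounding loses a factor of at most $1-\eta$ in $\rho$, where $\eta$ is the unit roundoff. Mantissas of $O(\log(mW/(\varepsilon\delta)))$ bits therefore preserve the lower bounds of Theorem 1 up to a factor $1-\delta$. Section 5 uses only rationals of $O(\lambda^3)$ bits.

Second, the assumption that every I-node occurs in an inference served only to place the starting values above $c$. Without it, admissibility and the running times are unchanged, and the lower bounds hold for all subsolutions bounded by $nW$. In part (c) one can start from $+\infty$ instead, which covers all subsolutions. The delayed values on an inference are then finite by induction along it, and the proof is the same. In an AND/OR graph, forward chaining finds the nodes that occur in no inference in linear time. Give their links the value $\infty$, and delete these nodes and the rules that mention them, keeping all other links and divisors. A subsolution restricts to a subsolution. Thus Theorem 1 holds for every AND/OR graph, with $q=0$.

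Third, a footnote in [17] allows a divisor $k(u)$ smaller than the number of links, provided it bounds the number of edges leaving $u$ in any inference, the evidence edge included. To cover this case, treat all cyclic links from such a node as forked. The coefficients in the proof of Theorem 2 remain non-negative. For a frontier that is a cut of an inference, the links from $u$ in the cut and those used below it number at most $k(u)$. The final step of that proof therefore still bounds the value of the cut by the weight below it.

## 7 COMPARISON ON AN EXAMPLE

The new estimate can be far above every solution of (1). Take a cell $\{y,y'\}$ and singleton cells $u,v_1,\dots,v_D$, with evidence $u$. Fix an integer $p\ge3$ and let $W=D^p$. The rules are as follows.

| Head | Tail | Weight |
|---|---|---|
| $y$ | none | 1 |
| $y'$ | none | 1 |
| $u$ | $y$ | $W$ |
| $u$ | $y',v_1,\dots,v_D$ | 1 |
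| $v_i$ | $u$ | 1 |

Here $m=\Theta(D)$ and $q=0$. The divisors are $k(u)=D+1$ and 1 elsewhere. For the initial frontier $X=\{(u,*)\}$ we have $h^*(X)=W+1$. Every subsolution satisfies

$$c(u)\le D+2+\frac D{D+1}\,c(u),$$

so $c(u)\le(D+1)(D+2)$ and $c(X)\le D+2$.

During the sweeps, $d(v_i)\ge d(u)/(D+1)$ at all times. After $t$ updates of $u$, it follows that

$$d(u)\ge W\Big(\frac D{D+1}\Big)^t\ge We^{-t/D}.$$

The algorithm of Theorem 1(a) makes $t=O(\log^7D)$ such updates. It returns $h(X)\ge(1-o(1))D^{p-1}$, which exceeds the cost-sharing estimate by a factor $\Omega(m^{p-2})$.

The same inequality shows that bringing $d(u)$ within a factor 2 of a solution takes $\Omega(D\log D)$ updates of $u$, in any order. Each of these reads $D$ tail nodes. Theorem 1(a) therefore cannot be obtained by waiting for the updates to converge.

## 8 CONCLUSION

Admissibility of cost-sharing does not depend on reaching a solution of its equations. After a few sweeps in suitable orders, values that lie above every solution already give admissible estimates. For cyclic AND/OR graphs, and for BKBs with $q=m^{o(1)}$, this replaces the linear program by an almost-linear computation when the weights are polynomially bounded. That matches the time for acyclic graphs up to a factor $m^{o(1)}$. For all BKBs, $O(nm)$ operations give an admissible table that dominates every cost-sharing solution.

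Two questions remain. The term $qm$ can be as large as $nm$ when mutual exclusion is frequent inside large components, and we do not know how to remove it. We also do not know whether the dependence on $1/\varepsilon$ in Theorem 1(b) can be made logarithmic. The results are asymptotic: the logarithmic factors have not been optimized, and the method has not been tested experimentally.
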